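\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp limits of magnetic confinement for the controlled Vlasov--Poisson system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Vlasov--Poisson plasma with reflecting walls, in two or three dimensions, controlled by an external magnetic field that depends on time and position and has amplitude at most $\Omega$. We compute the global optimum of three confinement problems. For a homogeneous isotropic plasma in a slab wider than the largest Larmor circumference, the constant field minimizes the mass that reaches the walls, exactly and on every horizon. The other results are asymptotic as $\Omega\to\infty$ and assume no smallness of the density. In any smooth vessel, over many gyroperiods, we bound the particle flux on the wall from below in terms of the free energy alone. The bound is explicit and is attained in the slab. For position tracking in the slab, with a suitably scaled density-weighted control penalty, the optimal cost is given by a variational problem for plane curves of bounded curvature. We prove this over a fixed number of gyroperiods for layered isotropic data that tend to expand, and over arbitrarily long horizons for thermal data matched to the cost. In the latter case, without penalty or terminal cost, a uniform field with one brief reversal is asymptotically optimal and halves the excess cost of the constant field.
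\end{abstract}

\noindent\textbf{MSC} 35Q83; 35Q93; 49K20; 82D10

\section{Introduction}\label{sec:intro}

A magnetic field keeps a hot plasma away from material walls by bending the trajectories of its particles. The field does no work, and its amplitude is limited by the coils that produce it. Its spatial profile and its time dependence can however be designed, and one would like to know how much this freedom is worth. For collisionless electrons moving in a fixed ion background, the relevant model is
\begin{equation}\label{eq:VP}
\partial_tf+\vv\cdot\nabla_\xx f+(\EE+\vv\times\BB)\cdot\nabla_\vv f=0,
\qquad \EE=-\nabla\phi,\qquad -\Delta\phi=\rho-\bar\rho .
\end{equation}
Here $\rho=\int f\,d\vv$, the constant $\bar\rho$ is its spatial mean, and the control $\BB(t,\xx)$ satisfies $|\BB|\le\Omega$.

Confinement by a prescribed singular field was proved in \cite{CCM}. Optimal magnetic control was analyzed by Knopf \cite{Knopf} and by Knopf and Weber \cite{KW}, who obtained minimizers, local optimality conditions, and uniqueness when the horizon is short compared with the control penalty. Numerical methods include adjoint particle schemes \cite{BKSW}, instantaneous feedback \cite{ADFP1}, and the optimization of magnetic mirrors \cite{EGLZ}. Our starting point is the work of Albi, Dimarco, Ferrarese and Pareschi \cite{ADFP2}, who optimize a bounded field over the full horizon in a slab with reflecting walls. They find a limited improvement over instantaneous feedback, and they propose objectives based on wall fluxes as a next step.

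These optimization problems are not convex, so first-order conditions do not tell whether some very different field would do much better. To our knowledge, the optimal value has not been determined for any of these confinement problems. Our aim is to compute it, through lower bounds that hold for all admissible fields together with controls that attain them. We obtain three results.
\begin{enumerate}
\item \emph{Wall contact.} For a homogeneous isotropic plasma in a sufficiently wide slab, no admissible field lets less mass reach the walls than the constant one. This holds exactly, for every horizon. It remains true to leading order as $\Omega\to\infty$ for layered isotropic data on bounded horizons.
\item \emph{Wall flux.} In any smooth vessel, lowering the mean wall flux below its thermal value requires a free energy of order $|\partial D|/\Omega$, where $|\partial D|$ is the wall area. We compute the whole trade-off curve in the limit $\Omega\to\infty$, $\Omega T\to\infty$, and show that it is attained in the slab.
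\item \emph{Position tracking.} For the classes of layered data specified below, the position-tracking problem of \cite{ADFP2} reduces as $\Omega\to\infty$ to a problem for plane curves with curvature at most one. The density-weighted penalty of \cite{ADFP2} becomes the bending energy of the curve. For thermal data on long horizons, without penalty or terminal cost, the best control improves on the constant field by exactly a factor of two.
\end{enumerate}

The first two results follow from one comparison principle. It bounds the number of returns to the wall by the number of zeros of a Wronskian, as in Sturm's comparison theorem, and counts these zeros as in Rice's formula \cite{Rice}. Bounding a rate by the flux through a well-chosen surface is also the idea of variational transition state theory \cite{Keck}. The new point is a moving surface for which the bound is monotone in the field strength and exact for the constant field. The third result treats the displacement of the plasma as a curve in a Hilbert space and develops it onto a plane, which leads to the curves of Schur \cite{Schur} and Dubins \cite{Dubins}. For long horizons we also use the energy--Casimir argument \cite{Gardner}, modulated entropies \cite{Yau,Brenier}, and conservation of canonical momentum as in \cite{ONeil}.

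Section~\ref{sec:setting} describes the setting and states the results. Section~\ref{sec:wall} proves the comparison principle and treats the wall objectives, and Section~\ref{sec:tracking} treats the tracking problem. Section~\ref{sec:conclusions} lists what remains open. Standard facts on reflected characteristics are collected in the appendix.

\section{Problem setting and main results}\label{sec:setting}

Let $d\in\{2,3\}$. Unless otherwise stated, $D=\mathbb T^{d-1}\times(0,L)$ is a slab whose two walls have unit area. We call $y\in(0,L)$ the normal coordinate and write $\vv_\perp=(v_x,v_y)$. Particles are reflected specularly, and $\phi$ satisfies the homogeneous Neumann condition.

A control is \emph{admissible} if it is measurable in $t$, Lipschitz in $\xx$ uniformly in $t$, and satisfies $|\BB|\le\Omega$. For $d=2$ it is directed along $\ee_z$. None of our lower bounds depends on the Lipschitz constant, so they cover every choice of cells and smooth kernels in \cite{ADFP2}. The \emph{constant field} is $\BB=\Omega\ee_z$.

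A \emph{solution} on $[0,T]$ is a function with $0\le f\le Ce^{-|\vv|^2/C}$ for some $C$, which is constant along almost every reflected characteristic of \eqref{eq:VP}. The characteristic flow preserves the Lebesgue measure $dz=d\xx\,d\vv$, and solutions conserve mass, energy and entropy (Appendix~\ref{app}). All infima are taken over \emph{admissible pairs} $(\BB,f)$, so uniqueness of solutions plays no role. When the datum depends on $\xx$ only through $y$ and $\BB=B(t,y)\ee_z$, the cost of the control refers to any solution with the same symmetry. The appendix provides one.

We call a datum \emph{layered} if $f_0=F(y,e)$ with $e=|\vv|^2/2$, where $F\ge0$ is of class $C^2$ and, with its derivatives up to order two, is $O(\exp(-e/C))$. Its density and electric field are denoted by $\rho_0(y)$ and $E_0(y)\ee_y$.

\subsection{Objectives at the wall}

Let $\mathcal M(T)$ be the mass of the particles that have touched a wall by time $T$, and set
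\begin{equation}\label{eq:G}
G(\tau)=\frac1{2\pi}\int_0^\pi\min(2\theta,\tau)\sin\theta\,d\theta=
\begin{cases}\dfrac{\tau+2\sin(\tau/2)}{2\pi},&0\le\tau\le2\pi,\\[1mm] 1,&\tau\ge2\pi.\end{cases}
\end{equation}

\begin{theorem}[Wall contact]\label{thm:contact}
\emph{(i)} Let $f_0=W(|\vv|)$, where $W\ge0$ is Lipschitz and vanishes for $|\vv|\ge R$. If $R\min(T,2\pi/\Omega)\le L$, then every admissible pair satisfies
\begin{equation}\label{eq:contact}
\mathcal M(T)\ge\frac{2G(\Omega T)}{\Omega}\int|\vv_\perp|\,W\,d\vv ,
\end{equation}
and the constant field gives equality.

\emph{(ii)} Let $f_0$ be layered and let $T_0>0$. As $\Omega\to\infty$, uniformly in $0<T\le T_0$,
\[
\inf\mathcal M(T)=\frac{G(\Omega T)}{\Omega}\Big(\int|\vv_\perp|\big(f_0|_{y=0}+f_0|_{y=L}\big)\,d\vv+o(1)\Big),
\]
and the same expansion holds for the constant field.
\end{theorem}

In case (i) the distribution is stationary and $\EE=0$ under every control, as noted for instance in \cite{LuWang}. The set of particles that touch the walls does depend on the control. Thus \eqref{eq:contact} is a sharp bound on the phase volume that a bounded magnetic field can keep off the walls.

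Some restriction on the width is necessary. For $d=2$, the constant field brings every particle with $|\vv|>\Omega L/2$ to a wall, whereas a field that changes sign on the midplane traps particles that move nearly along it in one direction.

The second result makes no structural assumption on the datum. Let $M(\vv)=\bar\rho(2\pi)^{-d/2}e^{-|\vv|^2/2}$. The free energy
\[
\mathcal F=\int\Big(f\log\frac fM-f+M\Big)dz+\frac12\int|\EE|^2d\xx
\]
is constant in time. Let $\Phi$ be the mean wall flux, that is, the number of impacts in $[0,T]$ integrated against $f_0\,dz$ and divided by $T$. Define
\[
\sigma(\lambda)=\frac{m_1}{\pi}\int_0^\pi\theta\big(1-e^{-\lambda/(2\theta)}\big)\sin\theta\,d\theta,
\qquad m_1=\int|\vv_\perp|M\,d\vv .
\]

\begin{theorem}[Wall flux]\label{thm:flux}
Let $D$ be the slab or any bounded domain of $\mathbb R^d$ with smooth boundary, and fix $\bar\rho,\lambda>0$. Along any sequence of admissible pairs with mean density $\bar\rho$, arbitrary initial data, $\Omega\to\infty$ and $\Omega T\to\infty$,
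\begin{equation}\label{eq:flux}
\liminf\,(\Omega\mathcal F+\lambda\Phi)\ge|\partial D|\,\sigma(\lambda).
\end{equation}
In the slab with $T$ fixed, there are data, depending on $\Omega$, for which the constant field gives $\Omega\mathcal F+\lambda\Phi\to|\partial D|\,\sigma(\lambda)$.
\end{theorem}

Since $\sigma(\infty)=m_1$, the flux can tend to zero only if $\liminf\Omega\mathcal F\ge m_1|\partial D|$. This is the free energy needed to empty a layer of one mean Larmor radius along the wall.

\subsection{Position tracking}

Fix $c\in C^2([0,L])$ and $\Gamma,\nu\ge0$, and consider
\begin{equation}\label{eq:J}
\mathcal J=\frac1T\int_0^T\Big(A(t)+\frac\gamma2\int|\BB|^2\rho\,d\xx\Big)dt+\nu A(T),
\qquad A(t)=\int c(y)\,\big(f(t)-f_0\big)\,dz,
\end{equation}
with $\gamma=\Gamma\Omega^{-4}$. This is the scaling in which the penalty and the amplitude bound are both active. For $c=\alpha_{\mathrm x}(y-\widehat y)^2/2$ and $\nu=1/T$, the functional $T\mathcal J$ is, up to a constant, the cost of \cite{ADFP2} with $\beta_{\mathrm x}=\alpha_{\mathrm v}=\beta_{\mathrm v}=0$, taken before the diagonal approximation of the penalty.

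The reduced problem has a complex state $\zeta$ and a real control $\kappa$:
\begin{equation}\label{eq:zeta}
\zeta'=1-i\kappa\zeta,\qquad\zeta(0)=0,\qquad|\kappa|\le1 .
\end{equation}
If $\Theta(s)=\int_0^s\kappa$, then $e^{i\Theta}\zeta=\int_0^se^{i\Theta}$. Hence $|\zeta|$ is the distance from its starting point of a plane curve with unit speed and curvature $\kappa$. For $a,p\ge0$, set
\begin{align*}
\cV_\tau(a,p)&=\min_\kappa\Big\{\frac1{2\tau}\int_0^\tau\big(a|\zeta|^2+p\kappa^2\big)ds+\frac{\nu a}2|\zeta(\tau)|^2\Big\},\\
\cV_\infty(a,p)&=\inf_{0<k\le1}\frac12\Big(\frac a{k^2}+pk^2\Big)=
\begin{cases}\sqrt{ap},&a\le p,\\ (a+p)/2,&a\ge p.\end{cases}
\end{align*}
The minimum exists by weak compactness of the set of controls. For a layered datum define
\[
X=-\big(\partial_yF+E_0\,\partial_eF\big),\qquad a(y)=c'(y)\int Xv_y^2\,d\vv .
\]
Thus $a$ is $c'$ times the sum of the initial pressure force and electric force.

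\begin{theorem}[Position tracking]\label{thm:tracking}
\emph{(i)} Let $f_0$ be layered with $c'X\ge0$, and let $\Omega T=\tau>0$ be fixed. Then
\begin{equation}\label{eq:value}
\lim_{\Omega\to\infty}\Omega^2\inf\mathcal J=\int_0^L\cV_\tau\big(a(y),\Gamma\rho_0(y)\big)\,dy .
\end{equation}
If $\Gamma=0$, the limit is attained by the uniform field $\Omega\kappa(\Omega t)\ee_z$, where $\kappa$ is a minimizer for $\cV_\tau(1,0)$. If in addition $\tau\le2\pi$, it is attained by the constant field.

\emph{(ii)} Let $f_0$ be a positive multiple of $\exp(-|\vv|^2/2-\phi_0(y)-\beta c(y))$, where $\beta>0$ and $\phi_0$ is the potential generated by $f_0$. Then \eqref{eq:value} holds with $\tau=\infty$ for all horizons $T=T(\Omega)$ such that $\Omega T\to\infty$.

\emph{(iii)} In the setting of \emph{(ii)}, let $\Gamma=\nu=0$. The optimal value $\frac12\int a\,dy$ is attained in the limit by the uniform field $\Omega\kappa_*(\Omega t)\ee_z$, where
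\begin{equation}\label{eq:kstar}
\kappa_*=-1\ \text{ on }[s_1,\,s_1+\arccos\tfrac78],\qquad\kappa_*=1\ \text{ elsewhere},\qquad s_1=2\pi-\arccos\tfrac14 .
\end{equation}
For the constant field, $\Omega^2\mathcal J\to\int a\,dy$.
\end{theorem}

The sign condition in (i) holds, for example, if $c=(y-L/2)^2$ and $F$ is a nonincreasing function of $|y-L/2|$ and of $e$. The datum in (ii) is the Poisson--Boltzmann equilibrium in the potential $\beta c$, and for it $a=\beta c'^2\rho_0$. In (ii) and (iii) the horizon may be fixed or may grow arbitrarily fast.

\section{A comparison principle at the wall}\label{sec:wall}

\subsection{Counting first impacts}

\begin{lemma}\label{lem:main}
Let $S$ be a component of $\partial D$, let $W\ge0$ be a Lipschitz function of the speed that vanishes for $|\vv|\ge R$, and let $\Omega T\le2\pi$. Assume $RT\le L$ in the slab, and assume that $RT$ is sufficiently small in a curved domain.

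Given an admissible pair, let $\mathcal C_S$ be the set of initial points whose trajectories hit $S$ before time $T$ and have speed less than $R$ up to the first such impact. Let $W_0$ and $W_1$ be the values of $W$ at time zero and at that impact. Then
\begin{equation}\label{eq:main}
\int_{\mathcal C_S}W_1\,dz\ge|S|\,\frac{G(\Omega T)}{\Omega}\int|\vv_\perp|W\,d\vv-\mathcal R,
\qquad\int_{\mathcal C_S}|W_1-W_0|\,dz\le\mathcal R,
\end{equation}
where
\[
\mathcal R=C\int_0^T\!\!\int_\Lambda(|\EE|+\iota)\,d\xx\,dt,\qquad\Lambda=\{\operatorname{dist}(\xx,S)<RT\}.
\]
Here $\iota=0$ in the slab and $\iota=1$ otherwise, and $C$ depends only on $W$, $R$ and $D$. The sets $\mathcal C_S$ of different components are disjoint.
\end{lemma}

\begin{proof}
A particle of speed less than $R$ cannot join two components in time $T$, which gives the disjointness. The speed changes at a rate at most $|\EE|$, and trajectories from $\mathcal C_S$ lie in $\Lambda\times\{|\vv|<R\}$ until their first impact. Together with the invariance of $dz$, this gives the second inequality. For the first, monotone convergence lets us assume $\tau:=\Omega T<2\pi$.

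In this proof $y=\operatorname{dist}(\xx,S)$ and $v_y=\vv\cdot\nabla y$. We write $\ww$ for the tangential part of $\vv$, and $v_x$ for one of its components. Between impacts, for $|\vv|\le R$,
\[
\dot y=v_y,\qquad\dot v_y=\bb\cdot\ww+O(|\EE|+\iota),\qquad\bb=\BB\times\nabla y,\qquad|\bb|\le\Omega .
\]
Put $m=(2\pi)^{-1}\int|\vv_\perp|W\,d\vv$.

\emph{Step 1: all impacts.} Impacts of the Lebesgue ensemble have intensity $|v_y|\,dt\,dS\,d\vv$ on $\{v_y<0\}$. Hence the sum of $W$ over all impacts on $S$ in $(0,T)$, integrated over the initial points, equals
\begin{equation}\label{eq:all}
|S|\,T\int_{v_y<0}|v_y|W\,d\vv=|S|\,\frac{2m\tau}{\Omega}.
\end{equation}
We must bound from above the contribution of the impacts that are not counted in \eqref{eq:main}.

\emph{Step 2: the Wronskian.} Define
\[
h(t)=\cos\big(\Omega(t-T/2)\big)-\cos(\tau/2),\qquad\ell=hv_y-h'y .
\]
Then $h>0$ on $(0,T)$, the sum $h+|h'|$ is positive on $[0,T]$, and $\dot\ell=h\dot v_y-h''y$. Let $\delta_\varepsilon\ge0$ be a mollifier supported in $(-\varepsilon,\varepsilon)$, and let $\vartheta_\varepsilon(\ell)=\int_\ell^\infty\delta_\varepsilon$.

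Take an impact on $S$ at a time $t_2\in(0,T)$ with speed less than $R$. Follow the trajectory backward until the first time $t_1$ at which it hits $S$, or its speed equals $R$, or $t=0$. On $(t_1,t_2)$ the particle lies in $\Lambda\times\{|\vv|<R\}$, and the intervals belonging to different impacts are disjoint. The case $t_1=0$ gives, up to a null set, exactly the impacts counted in \eqref{eq:main}.

Suppose that $t_1>0$. We have $\ell(t_2^-)<0$, while either $\ell(t_1^+)>0$ or $W=0$ at $t_1$. Differentiating $W\vartheta_\varepsilon(\ell)$ along the trajectory gives, for all small $\varepsilon$,
\[
W|_{t_2}\le\int_{t_1}^{t_2}\Big(W\,\delta_\varepsilon(\ell)\,(h''y-h\dot v_y)_++\operatorname{Lip}(W)|\EE|\Big)dt .
\]
We sum over these impacts and integrate over the initial points. We then use Fatou's lemma, the invariance of $dz$, and the identity $\int h\,\delta_\varepsilon(\ell)\,dv_y=1$. The total contribution is at most
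\begin{equation}\label{eq:rice}
\mathcal R+\liminf_{\varepsilon\to0}\int_0^T\!\!\int_\Lambda\int W\,\delta_\varepsilon(hv_y-h'y)\,(h''y-h\,\bb\cdot\ww)_+\,d\vv\,d\xx\,dt .
\end{equation}

\emph{Step 3: elimination of the control.} Fix $(t,\xx,v_y)$. The integral in $\ww$ is a convex function of $\bb$, and it is invariant under orthogonal transformations of $\bb$. It is therefore nondecreasing in $|\bb|$, and we may replace $-\bb\cdot\ww$ by $\Omega v_x$.

The volume element is $(1+O(\iota y))\,dS\,dy$. For fixed $t$, the integral over $(\xx,\vv)$ is bounded by a constant times $(h+|h'|)^{-1}$, uniformly in $\varepsilon$. By dominated convergence, the limit in \eqref{eq:rice} is at most $|S|(1+O(\iota T))K$, where
\[
K=\int_0^T\!\!\int_0^\infty\!\!\int W\big|_{v_y=h'y/h}\Big(\frac{h''}{h}\,y+\Omega v_x\Big)_+d\ww\,dy\,dt .
\]

\emph{Step 4: evaluation.} Substitute $s=\Omega(t-T/2)$ and $y=\varrho h/\Omega$. Then $v_y=-\varrho\sin s$ and
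\[
K=\frac1\Omega\int_{-\tau/2}^{\tau/2}\Big(\cos s-\cos\frac\tau2\Big)I(s)\,ds,
\qquad I(s)=\int_0^\infty\!\!\int W\,(v_x-\varrho\cos s)_+\,d\ww\,d\varrho .
\]
Write $(v_x,\varrho|\sin s|)=r(\cos\theta,\sin\theta)$ with $0<\theta<\pi$. We have
\[
dv_x\,d\varrho=\frac{r\,dr\,d\theta}{|\sin s|},\qquad v_x-\varrho\cos s=\frac{r\sin(|s|-\theta)}{|\sin s|}.
\]
It follows that $I(s)=m(1-\cos s)/\sin^2s=m/(1+\cos s)$, and hence
\[
K=\frac m\Omega\Big(\tau-2\Big(1+\cos\frac\tau2\Big)\tan\frac\tau4\Big)=\frac m\Omega\Big(\tau-2\sin\frac\tau2\Big).
\]
The term $O(\iota TK)=O(\iota T^2)$ is absorbed in $\mathcal R$. Subtracting $|S|K$ from \eqref{eq:all} leaves $|S|m(\tau+2\sin(\tau/2))/\Omega$, which proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contact}}

Set $T_\Omega=\min(T,2\pi/\Omega)$, which is comparable to $G(\Omega T)/\Omega$. Up to time $t$, speeds change by at most $q(t)=\int_0^t\|\EE\|_\infty$, and elliptic estimates give $\|\EE\|_\infty\le C\|\rho-\bar\rho\|_\infty$.

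(i) We have $|f-W|\le\operatorname{Lip}(W)\,q\,\mathbf 1_{|\vv|\le R+q}$. Thus $q'\le Cq$, and $\EE=0$. Lemma~\ref{lem:main}, applied to both walls on $[0,T_\Omega]$ with $\mathcal R=0$, gives \eqref{eq:contact}.

Under the constant field, the normal displacement before the first impact is
\[
\xi_0(t)=\operatorname{Im}\int_0^t(v_x+iv_y)e^{-i\Omega t'}dt' .
\]
A particle touches a wall only if $y\le\max_{[0,T]}(-\xi_0)$ or $L-y\le\max_{[0,T]}\xi_0$. The convex hull of an arc of length $\tau$ on the unit circle has perimeter $2\pi G(\tau)$. By Cauchy's perimeter formula, each of the two maxima has mean $|\vv_\perp|G(\Omega T)/\Omega$ over the direction of $\vv_\perp$. This gives the opposite inequality.

(ii) For a layered datum, $q'\le C(1+q)^d$. There are therefore $t_0$ and $C$, independent of $\BB$ and $\Omega$, such that
\begin{equation}\label{eq:Ebound}
\|\EE(t)\|_\infty\le C\qquad(t\le t_0).
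\end{equation}
Fix $\varepsilon>0$ and apply Lemma~\ref{lem:main} on $[0,T_\Omega]$ to each wall $S$, with $W=(f_0|_S-\varepsilon)_+$. For large $\Omega$ we have $f_0\ge W_0$ on $\mathcal C_S$, and $\mathcal R=O(T_\Omega^2)$. Letting $\varepsilon\to0$ gives the lower bound.

For the constant field, $\EE=E(t,y)\ee_y$, and $E$ is bounded and Lipschitz on $[0,T_0]\times[0,L]$ uniformly in $\Omega$ (Appendix~\ref{app}). Before the first impact, $V=v_x-E/\Omega+iv_y$ satisfies
\[
\dot V=-i\Omega V-\frac{\partial_tE+v_y\partial_yE}{\Omega},
\qquad y(t)-y(0)=\frac{v_x(t)-v_x(0)}{\Omega}.
\]
The displacement thus differs from $\xi_0(t)$ by $O((1+|\vv|)\Omega^{-2})$. It also differs from $\xi_0(t)$ by $O(t^2)$, because $E$ is bounded. The error is therefore $O((1+|\vv|)T_\Omega/\Omega)$. Since $f_0$ is Lipschitz in $y$ with Gaussian decay, the computation in (i) gives the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:flux}}

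From now on, $\langle\cdot\rangle$ denotes the average over $[0,T]$.

\emph{Lower bound.} We may assume that $\Omega\mathcal F$ is bounded, so that $\|\EE(t)\|_2\le C\Omega^{-1/2}$. On a time window of length $\tau/\Omega$ with $\tau\le2\pi$, the layer $\Lambda$ has volume $O(1/\Omega)$. The Cauchy--Schwarz inequality then gives $\mathcal R=O(\Omega^{-2})$.

For $\alpha>0$, sum $W$ over the impacts of a trajectory in $[0,T]$, integrate against $\mathbf 1_{f_0>\alpha}\,dz$, and divide by $T$. Call the result $n(\alpha,W)$. Apply Lemma~\ref{lem:main} on $[t,t+\tau/\Omega]$ to every component of $\partial D$. Trajectories with $f\le\alpha$ contribute at most $\int W\mathbf 1_{f(t)\le\alpha}\,dz+O(\Omega^{-2})$ to the first impacts. Integrating over $t\in[0,T-\tau/\Omega]$ and multiplying by $\Omega/T$, we obtain
\begin{equation}\label{eq:level}
\tau\,n(\alpha,W)+\Omega\Big\langle\int W\mathbf 1_{f\le\alpha}\,dz\Big\rangle\ge|\partial D|\,G(\tau)\int|\vv_\perp|W\,d\vv-o(1),
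\end{equation}
uniformly in $\alpha$ and $\tau\le2\pi$.

Choose finitely many weights $W_i$ with $\sum W_i\le1$, and let $M_i$ be the minimum of $M$ on $\operatorname{supp}W_i$. For $0<\alpha<M_i$, put $\omega=\log(M_i/\alpha)$ and use \eqref{eq:level} with $W=W_i$ and $\tau=\min(\lambda/\omega,2\pi)$. Multiply by $\omega$, integrate in $\alpha$, and sum over $i$. On the left-hand side we use
\[
\sum_i\int_0^\infty n(\alpha,W_i)\,d\alpha\le\Phi,\qquad
\int_0^M\log\frac M\alpha\,\mathbf 1_{f\le\alpha}\,d\alpha\le f\log\frac fM-f+M .
\]
The result is
\[
\liminf(\lambda\Phi+\Omega\mathcal F)\ge|\partial D|\int|\vv_\perp|\sum_iM_iW_i\,d\vv\ \int_0^\infty e^{-\omega}\,\omega\,G(\lambda/\omega)\,d\omega .
\]
Refine the weights so that $\sum M_iW_i\to M$. Formula \eqref{eq:G} and the identity
\[
\int_0^\infty e^{-\omega}\min(2\theta\omega,\lambda)\,d\omega=2\theta\big(1-e^{-\lambda/(2\theta)}\big)
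\]
then give \eqref{eq:flux}.

\emph{Sharpness.} Define $\chi(\cos\theta)=e^{-\lambda/(2\theta)}$ for $0<\theta<\pi$, and $\chi=1$ on $(-\infty,-1]$. Take
\[
f_0=N\,M(\vv)\,\chi\Big(\frac{v_x-\Omega y}{|\vv_\perp|}\Big)\,\chi\Big(\frac{-v_x-\Omega(L-y)}{|\vv_\perp|}\Big),
\]
where $N=1+O(1/\Omega)$ normalizes the mass. The initial electric energy is $O(\Omega^{-2})$. Near $y=0$ we use the variables $\vv$ and $\theta$, where $\cos\theta=(v_x-\Omega y)/|\vv_\perp|$. For given $\theta$, the directions of $\vv_\perp$ with $y>0$ fill an arc of length $2\theta$. The other wall is symmetric, so
\[
\Omega\mathcal F\to\frac{m_1}\pi\int_0^\pi2\theta\,(\chi\log\chi-\chi+1)\sin\theta\,d\theta,\qquad\chi=\chi(\cos\theta).
\]

Under the constant field, $v_x-\Omega y$ is conserved along trajectories, and so is $v_z$ when $d=3$. Pinsker's inequality gives $\|E\|_\infty\le\|\rho-\bar\rho\|_1\le C\sqrt{\mathcal F}$. Hence $|\vv_\perp|$ changes by $O(\Omega^{-1/2})$ on $[0,T]$. The trace of $f$ at $y=0$ therefore converges almost everywhere to $M\chi(v_x/|\vv_\perp|)$, with a Gaussian majorant. By symmetry of the two walls,
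\[
\Phi\to\frac{m_1}\pi\int_0^\pi\chi\sin\theta\,d\theta .
\]
Since $2\theta\log\chi=-\lambda$, we conclude that $\Omega\mathcal F+\lambda\Phi\to2\sigma(\lambda)$. \qed

\section{Solution of the tracking problem}\label{sec:tracking}

\subsection{A fixed number of gyroperiods}

We need the classical development of a curve onto a plane, in the following form.

\begin{lemma}\label{lem:curve}
Let $\Xi$ be a curve in a real Hilbert space, with Lipschitz derivative, $\Xi(0)=0$ and $n=\|\Xi'\|>0$. There is a measurable $\kappa$ with $|\kappa|\le\|\Xi''\|/n$ such that the solution of $\zeta'=n-i\kappa\zeta$, $\zeta(0)=0$, satisfies $|\zeta|=\|\Xi\|$.
\end{lemma}

\begin{proof}
Put $u=\Xi'/n$, $p=(\Xi,u)$ and $q=\|\Xi-pu\|$. These functions are Lipschitz, $u'\perp u$, and $\|u'\|\le\|\Xi''\|/n$. Set $\kappa=(\Xi-pu,u')/q$ where $q>0$, and $\kappa=0$ elsewhere. Then $p'=n+\kappa q$. Differentiating $p^2+q^2=\|\Xi\|^2$ gives $q'=-\kappa p$ where $q>0$. Both sides vanish almost everywhere on $\{q=0\}$. Take $\zeta=p+iq$.
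\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}(i)]
Let $Z=Z(t,z)$ be the flow and $\xi(t,z)=y(t)-y(0)$ the normal displacement, for $t\le\tau/\Omega$. The errors in Steps 1 and 2 are uniform over admissible pairs.

\emph{Step 1: the cost is a mean square displacement.} By \eqref{eq:Ebound}, $y$ and $e$ change by $O(t(1+|\vv|))$ along trajectories. Hence $|f-f_0|\le Cte^{-|\vv|^2/C}$, and
\[
\|\rho-\rho_0\|_\infty+\|\EE-E_0\ee_y\|_\infty\le Ct .
\]
The change of $e$ is consequently $E_0(y)\xi+O(t^2(1+|\vv|)^2)$. Taylor's formula gives
\[
f(t,Z)-f_0(Z)=f_0(z)-f_0(Z)=X(z)\,\xi+O\big(t^2e^{-|\vv|^2/C}\big).
\]
We insert this in $A'=\int c'v_y(f-f_0)\,dz$ after changing variables by the flow. This gives $A'=\int c'X\,\xi\,\partial_t\xi\,dz+O(t^2)$, so that
\begin{equation}\label{eq:msd}
A(t)=\frac12\int c'X\,\xi^2\,dz+O(t^3).
\end{equation}

\emph{Step 2: lower bound.} Choose finitely many nonzero functions $\varphi_i\ge0$ of class $C^1$, compactly supported in $\{a>0\}\cap(0,L)$, with $\sum\varphi_i\le1$. Put $a_i=\int\varphi_ia\,dy$ and $\omega_i=\varphi_ic'X/a_i\ge0$. Since $\omega_i$ is a $C^1$ function of $(y,e)$ with exponential decay, invariance of $dz$ gives
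\begin{equation}\label{eq:inv}
\int\omega_i\,(\psi\circ Z)\,dz=\int\omega_i\,\psi\,dz+O(1/\Omega)\qquad\text{whenever }|\psi|\le1+|\vv|^2 .
\end{equation}

Regard $\Xi(s)=\Omega\,\xi(s/\Omega,\cdot)$ as a curve in $L^2(\omega_i\mathbf 1_{|\vv|\le\sqrt\Omega}\,dz)$. For large $\Omega$, the particles concerned do not reach a wall. Thus $\Xi'=v_y$ and $\Xi''=(E_y+\bb\cdot\ww)/\Omega$ along the flow, where $\bb=\BB\times\ee_y$. By \eqref{eq:inv} and the isotropy of $\omega_i$,
\[
\|\Xi'\|=1+o(1),\qquad\|\Xi''\|\le k_i+o(1),\qquad k_i(s)^2:=\frac1{a_i}\int\varphi_i\,a\,\frac{|\BB(s/\Omega,\xx)|^2}{\Omega^2}\,d\xx\le1 .
\]
Apply Lemma~\ref{lem:curve}, then replace $n$ by $1$ and truncate the curvature to $[-k_i,k_i]$. These changes alter $\zeta$ by $o(1)$ on $[0,\tau]$. We obtain solutions $(\zeta_i,\kappa_i)$ of \eqref{eq:zeta}, with $|\kappa_i|\le k_i$, for which \eqref{eq:msd} gives
\[
\Omega^2A(s/\Omega)\ge\frac12\sum_ia_i|\zeta_i(s)|^2-o(1).
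\]
Let $p_i$ be the minimum of $\rho_0/a$ on $\operatorname{supp}\varphi_i$. The penalty satisfies
\[
\Omega^2\gamma\int|\BB|^2\rho\,d\xx\ge\Gamma\sum_ia_ip_i\kappa_i^2-o(1).
\]
Hence $\liminf\Omega^2\inf\mathcal J\ge\sum_ia_i\cV_\tau(1,\Gamma p_i)$. The function $\cV_\tau$ is Lipschitz and homogeneous of degree one, and $0\le\cV_\tau(a,p)\le Ca$. Refining the family $(\varphi_i)$ so that it exhausts $\{a>0\}$ gives the lower bound in \eqref{eq:value}.

\emph{Step 3: upper bound.} Take $\BB=\Omega\kappa(\Omega t,y)\ee_z$, with $|\kappa|\le1$ and $\kappa$ Lipschitz in $y$. Particles that reach a wall start within $C(1+|\vv|)/\Omega$ of it, and contribute $o(\Omega^{-2})$ to \eqref{eq:msd}. For the others,
\[
\Omega\,\xi(s/\Omega)=\operatorname{Im}\Big((v_x+iv_y)\int_0^se^{-i\Theta(s',y)}ds'\Big)+O\big((1+|\vv|)^2/\Omega\big).
\]
Averaging over directions gives $\Omega^2A(s/\Omega)\to\frac12\int a|\zeta(s,y)|^2dy$. Therefore $\Omega^2\mathcal J$ tends to the integral in $y$ of the reduced cost of $\kappa(\cdot,y)$. To approach \eqref{eq:value}, choose a minimizer at one point of each interval of a fine partition of $[0,L]$, and interpolate linearly near the endpoints.

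If $\Gamma=0$, one minimizer serves for all $y$. If moreover $s\le2\pi$, projection on the tangent at $s/2$ gives the classical chord estimate
\[
|\zeta(s)|\ge\int_{-s/2}^{s/2}\cos s'\,ds'=2\sin(s/2),
\]
with equality for $\kappa=1$.
\end{proof}

\subsection{Long horizons}

We now prove parts (ii) and (iii). Replacing $(c,\Gamma)$ by $(\beta c,\beta\Gamma)$ multiplies both sides of \eqref{eq:value} by $\beta$, so we assume $\beta=1$. Write $\delta\EE=\EE-E_0\ee_y$ and $\jj=\int\vv f\,d\vv$.

\paragraph{The cost as a relative entropy.}
We have $\int\phi_0(\rho-\rho_0)\,d\xx=\int E_0\ee_y\cdot\delta\EE\,d\xx$. Together with the conservation of mass, energy and entropy, this gives the exact identity
\begin{equation}\label{eq:H}
A(t)=\int\Big(f\log\frac f{f_0}-f+f_0\Big)dz+\frac12\int|\delta\EE|^2d\xx\ \ge0 .
\end{equation}
Young's inequality then yields
\[
\int\psi\,(f-f_0)\,dz\le A+\int f_0\,(e^\psi-1-\psi)\,dz .
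\]
Applying this to small multiples of $\pm\psi$ and optimizing, we get
\begin{equation}\label{eq:ent1}
\Big|\int\psi\,(f-f_0)\,dz\Big|\le C(\sqrt A+A)\qquad\text{whenever }|\psi|\le1+|\vv|^2 .
\end{equation}
Set $\sH=\Omega^2A$, $\sJ=\Omega\jj$ and $\|U\|^2=\int\rho_0|U|^2d\xx$. The choice $\psi=U(\xx)\cdot\vv/\Omega$ gives, uniformly for vector fields $U$ in a bounded subset of $L^\infty$,
\begin{equation}\label{eq:ent2}
\int U\cdot\sJ\,d\xx\le\sH+\tfrac12\|U\|^2+O(\Omega^{-2}).
\end{equation}
Applied to $\pm U/\varepsilon$ with $\varepsilon$ fixed, it gives
\begin{equation}\label{eq:ent3}
\Big|\int U\cdot\sJ\,d\xx\Big|\le\varepsilon\big(\sH+\tfrac12\big)+o(1)\qquad\text{if }\|U\|\le\varepsilon .
\end{equation}

Next, let $U=U(y)$ be a vector field in $C_c^1(0,L)$. Testing \eqref{eq:VP} with $U\cdot\vv$ gives
\begin{equation}\label{eq:mom}
\frac d{dt}\int U\cdot\jj\,d\xx=\int\rho_0c'U_y\,d\xx+\int U\cdot(\jj\times\BB)\,d\xx+O\big(\|U\|_{C^1}(\sqrt A+A)\big).
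\end{equation}
Indeed, the pressure and electric terms evaluated at $f_0$ give the first integral, because $-\rho_0'+\rho_0E_0=\rho_0c'$. The terms that are linear in $f-f_0$ or $\delta\EE$ are bounded by \eqref{eq:ent1} and \eqref{eq:H}. Since $\delta\EE$ is a gradient, the remaining term is
\[
\int(U\cdot\delta\EE)\operatorname{div}\delta\EE\,d\xx=\int\Big(\tfrac12|\delta\EE|^2\operatorname{div}U-\nabla U:\delta\EE\otimes\delta\EE\Big)d\xx=O(\|U\|_{C^1}A).
\]

\paragraph{Lower bound.}
We may assume that $\Omega^2\mathcal J$ is bounded, so that $\langle\sqrt A+A\rangle=O(1/\Omega)$. Take $g\in C_c^1(0,L)$ and a cutoff $\eta=\eta(t/T)$, with $\eta\in C_c^1(0,1)$ and $0\le\eta\le1$. Use \eqref{eq:mom} with $U=g\ee_y$, multiply by $\eta$, and average in time. After an integration by parts, the left-hand side is $O(1/(\Omega T))$. Thus
\[
-\Big\langle\eta\int g\,\frac\bb\Omega\cdot\sJ\,d\xx\Big\rangle=\langle\eta\rangle\int\rho_0c'g\,dy+o(1).
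\]
Now apply \eqref{eq:ent2} with $U=-\eta g\bb/\Omega$, which requires no regularity of $\BB$. Add the penalty, in which $\rho$ can be replaced by $\rho_0$ thanks to \eqref{eq:ent1}, and drop the nonnegative terminal cost. We obtain
\[
\Omega^2\mathcal J\ge\langle\eta\rangle\int\rho_0c'g\,dy-\frac12\Big\langle\int\rho_0\,(g^2-\Gamma)\frac{|\BB|^2}{\Omega^2}\,d\xx\Big\rangle-o(1).
\]
Using $|\BB|\le\Omega$ and letting $\langle\eta\rangle\to1$, we find
\[
\liminf\Omega^2\mathcal J\ge\int\rho_0\Big(c'g-\tfrac12(g^2-\Gamma)_+\Big)dy .
\]
Let $g$ converge boundedly and almost everywhere to $\operatorname{sign}(c')\max(|c'|,\sqrt\Gamma)$. The integrand becomes $\cV_\infty(c'^2\rho_0,\Gamma\rho_0)$, as required.

\paragraph{Construction of the control.}
With $\kappa=1$, equation \eqref{eq:zeta} is a clockwise rotation about $-i$. With $\kappa=-1$ it is a counterclockwise rotation about $i$. The control \eqref{eq:kstar} reaches $\zeta=-(\sqrt{15}+3i)/4$ at $s=s_1$. It reaches $\zeta=-i$ after a further time $\arccos\frac78$, and $\zeta$ then stays there.

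Fix a smooth function $k:[0,L]\to(0,1]$ and $\varepsilon\in(0,1)$. Let $\tilde\kappa$ be a smooth approximation of $\kappa_*$ with values in $[-1,1]$, equal to $1$ for $s\ge2\pi$, whose state is within $\varepsilon$ of $-i$ for $s\ge2\pi$. If $k\equiv1$ no smoothing is needed, and we keep $\tilde\kappa=\kappa_*$. Put $\tau_1=2\pi/\min k$ and take $\BB=\Omega\kappa(\Omega t,y)\ee_z$, where
\[
\kappa(s,y)=\begin{cases}
k(y)\,\tilde\kappa(k(y)s),&0\le s\le\tau_1,\\
k(y),&\tau_1\le s\le\Omega T-\tau_1,\\
\kappa(\Omega T-s,y),&\Omega T-\tau_1\le s\le\Omega T.
\end{cases}
\]
Below, the constants $C$ and those in $O(\varepsilon)$ do not depend on $\varepsilon$, $\Omega$ or $T$. The terms $o(1)$ are uniform in time for fixed $\varepsilon$.

In the first phase, the solution $\zeta(s,y)$ of \eqref{eq:zeta} goes from $0$ to $-i/k+O(\varepsilon)$. In the last phase we use the solution $-\overline{\zeta(\Omega T-s,y)}$ of the same differential equation, again denoted by $\zeta$. It goes from $-i/k+O(\varepsilon)$ to $0$.

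\paragraph{Upper bound.}
Identify the $(x,y)$-plane with $\mathbb C$ and introduce the modulated entropy
\[
\mathcal E[U]=\sH-\int U\cdot\sJ\,d\xx+\tfrac12\|U\|^2 .
\]
Choose $g\in C_c^1(0,L)$ with $\|g-c'\|\le\varepsilon$ and $|g|\le\|c'\|_\infty$.

In the first and last phases take $U=ig\zeta$, so that $\partial_sU=ig-i\kappa U$. We have $d\sH/ds=\int c'\sJ_y\,d\xx\le\sH+C$ by \eqref{eq:ent2}. Hence $\sH$ is bounded in each of these phases if it is bounded at the start. When \eqref{eq:mom} is used to differentiate $\int U\cdot\sJ\,d\xx$, the two rotation terms cancel. With \eqref{eq:ent3}, this leaves
\begin{equation}\label{eq:mod}
\frac d{ds}\mathcal E[U]=\int(c'-g)(\sJ_y-\rho_0U_y)\,d\xx+o(1)=O(\varepsilon)+o(1).
\end{equation}
Let $U_\infty=(c'/k)\ee_x$. At both junctions $\|U-U_\infty\|\le C\varepsilon$. Since $\mathcal E[U]=0$ initially, \eqref{eq:mod} and \eqref{eq:ent3} give $\mathcal E[U_\infty]\le C\varepsilon+o(1)$ at $s=\tau_1$.

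In the middle phase, $\mathcal A(y)-v_x/\Omega$ is conserved along trajectories, where $\mathcal A'=k$. Choose $\Psi\in C^2(\mathbb R)$, with bounded second derivative, such that $\Psi\circ\mathcal A=c$. Then
\[
\Psi\Big(\mathcal A-\frac{v_x}\Omega\Big)=c-\frac{c'v_x}{k\Omega}+\frac{\psi}{\Omega^2},\qquad|\psi|\le Cv_x^2 .
\]
The integral of this function against $f-f_0$ is constant in time. By \eqref{eq:ent1},
\begin{equation}\label{eq:hold}
\mathcal E[U_\infty]=\text{const}+O\big(\sqrt\sH/\Omega+\sH/\Omega^2\big).
\end{equation}
On the other hand, \eqref{eq:ent2} applied to $(1+\delta)U_\infty$, with $0<\delta\le1$, gives
\[
\sH\le(1+\delta)\Big(\tfrac12\|U_\infty\|^2+\frac{\mathcal E[U_\infty]+o(1)}{\delta}\Big).
\]
With $\delta=1$, this inequality and \eqref{eq:hold} show that $\sH$ is bounded throughout the phase, however long it is. Therefore $\mathcal E[U_\infty]\le C\varepsilon+o(1)$. With $\delta=\sqrt\varepsilon$ we obtain
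\[
\sH\le\frac12\int\frac a{k^2}\,dy+C\sqrt\varepsilon+o(1).
\]
At the end of the last phase $U=0$, so \eqref{eq:mod} gives $\sH\le C\varepsilon+o(1)$ at time $T$.

The first and last phases occupy a vanishing fraction of the horizon. Consequently,
\[
\limsup\Omega^2\mathcal J\le\frac12\int\Big(\frac a{k^2}+\Gamma\rho_0k^2\Big)dy+C\sqrt\varepsilon .
\]
Letting $\varepsilon\to0$ and minimizing over $k$ proves (ii). For $\Gamma>0$, the minimizing profiles approach $k=\min\{1,(c'^2/\Gamma)^{1/4}\}$.

If $\Gamma=\nu=0$, take $k\equiv1$ and omit the last phase. The control is then $\Omega\kappa_*(\Omega t)\ee_z$ for every $\varepsilon$, which proves the first statement of (iii).

\paragraph{The constant field.}
Here \eqref{eq:hold} holds from $t=0$ with $k\equiv1$. As above, $\sH$ is bounded. Since $\sH$ and $\sJ$ vanish initially,
\[
\sH=\int c'\sJ_x\,d\xx+o(1).
\]
Averaging \eqref{eq:mom} with $U=g\ee_y$ over $[0,T]$ gives $\langle\int g\,\sJ_x\,d\xx\rangle=\int\rho_0c'g\,dy+o(1)$. Let $g\to c'$, using \eqref{eq:ent3}. We conclude that $\Omega^2\mathcal J=\langle\sH\rangle\to\int a\,dy$, which completes the proof of Theorem~\ref{thm:tracking}. \qed

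\section{Conclusions}\label{sec:conclusions}

We have computed optimal values over all bounded magnetic controls for three confinement objectives. For wall contact and wall flux in the slab, in the regimes of Theorems~\ref{thm:contact} and~\ref{thm:flux}, shaping the field in space or time gains nothing over the constant field. For position tracking, time dependence does help once the horizon is long enough. Under the hypotheses of Theorem~\ref{thm:tracking}, the gain is described by plane curves of bounded curvature. Fields depending only on $t$ and $y$, as in the experiments of \cite{ADFP2}, are enough to achieve it.

Only Theorem~\ref{thm:contact}(i) is exact at finite $\Omega$. We do not know the best width condition in that statement, nor the optimal field for faster particles. The flux bound holds in every smooth vessel, but we have proved its sharpness only in the slab. The tracking theorem does not cover the velocity and dispersion terms of the cost in \cite{ADFP2}, and on long horizons it is restricted to thermal data matched to the cost.

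\appendix
\section{Reflected characteristics}\label{app}

We recall the facts used above; see \cite{FR} for a general Lagrangian theory with specular walls. For a solution in our class, $\rho$ is bounded, so $\EE$ is bounded and log-Lipschitz. Characteristics are therefore unique between impacts. The phase-space vector field is divergence free. By Green's formula, the Lebesgue ensemble meets the wall with intensity $|v_y|\,dt\,dS\,d\vv$, where $y$ is the distance from the wall and $v_y$ the normal velocity. Reflection preserves this intensity. The flow thus preserves $dz$ up to the first tangential impact or accumulation of impacts.

These events concern a null set. At such a time both $y$ and $v_y$ tend to zero, and $|v_y|$ is Lipschitz in time for bounded speeds. During the preceding time $\delta$, the particle therefore lies in $\{y\le C\delta^2,\ |v_y|\le C\delta\}$, a set of measure $O(\delta^3)$. Sampling at the multiples of $\delta$ bounds the measure of the exceptional set by $O(\delta^2)$, and $\delta$ is arbitrary. The same argument applies backward in time, so the flow is a measure-preserving bijection up to null sets.

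Conservation of mass and entropy follows. The kinetic energy changes at the rate $\int\EE\cdot\jj\,d\xx$. By the continuity equation with zero net wall flux, the electric energy changes at the opposite rate.

Finally, let $\BB=B(t,y)\ee_z$ be admissible, and let $f_0(y,\vv)$ be bounded by a Gaussian. Given a Lipschitz field $E(t,y)$ with $|E|\le\bar\rho L$, transport $f_0$ by the corresponding flow and put $\tilde E(t,y)=\int_0^y(\rho-\bar\rho)\,dy'$. Speeds change by at most $\bar\rho LT$, so $f$ has a Gaussian bound that does not depend on $B$ or $E$. Moreover,
\[
|\tilde E|\le\bar\rho L,\qquad\partial_y\tilde E=\rho-\bar\rho,\qquad\partial_t\tilde E=-j_y .
\]
The map $E\mapsto\tilde E$ therefore preserves a compact convex set of uniformly Lipschitz functions. It is continuous, because a trajectory with finitely many transversal impacts depends continuously on $E$. Schauder's theorem gives a solution that depends on $\xx$ only through $y$. For every such solution, the same bounds hold uniformly in $B$.

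\end{document}
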